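# How stable can a learning algorithm be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best weak hypothesis stability with which a class of classifiers can be PAC learned. The quantity to be minimized is the probability $\delta$ that the output changes when one of $m$ training examples is redrawn. The algorithm may be randomized, and both runs use the same random seed.

For nontrivial learnable classes there are exactly two optimal rates. If the Littlestone dimension is finite, then $\delta=\Theta(1/(m\log m))$. Otherwise $\delta=\Theta(1/m)$, and the leading constant is at least 2. Deterministic algorithms never achieve the first rate.

We also obtain exact asymptotics for two examples of Kutin and Niyogi. At expected error $\varepsilon$, the optimal stability is $(2k+o(1))/m$ for halfspaces in $\mathbb R^k$, and $(2d+o(1))/(m\ln(\varepsilon m))$ for languages with at most $d$ strings.

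## 1 Introduction

Stability is usually studied one algorithm at a time, as a step toward a bound on generalization error. In this paper we treat it as a quantity to be optimized. Given a class of classifiers, how rarely can the output of an accurate learner depend on a given training example?

We use the *weak hypothesis stability* of Kutin and Niyogi [11], which goes back to Devroye and Wagner [8]. For $\pm1$-valued outputs, it asks that redrawing one example leave the entire classifier unchanged, except with probability $\delta$. Kutin and Niyogi give two contrasting examples. For the maximum margin algorithm, $\delta$ is at most $2/(m+1)$ times the expected number of support vectors. For finite languages, $\delta$ is exponentially small, with an exponent that depends on the distribution. We ask whether a cost of $2/m$ per support vector is necessary, and whether finite languages keep any advantage when the bound must hold for all distributions.

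The support vector bound extends to any stable compression scheme, in the sense of Bousquet, Hanneke, Moran and Zhivotovskiy [2], and it gives rates of order $1/m$. Rubinstein and Simma [15] study the stability of empirical risk minimization over finite classes. Trade-offs between accuracy and other forms of stability appear in the work of Dagan and Feldman [7] and of Chakraborty, Luo and Barber [6]. We know of no earlier distribution-free bound $\delta=o(1/m)$ for a nontrivial class, and of no earlier sharp constant.

The closest work concerns privacy and replicability [10], which are possible exactly for classes of finite Littlestone dimension [1, 3, 4]. Two runs on independent samples, with a common seed, disagree with probability at most $m\delta$. Hence $m\delta\to0$ implies replicability, and it follows from that work that it requires finite Littlestone dimension. The converse does not follow, because replicability does not make $m\delta$ small. For instance, comparing the empirical frequency of a fair coin with a uniformly random threshold is replicable, yet has $m\delta=1/2$.

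Our main result is Theorem 5.1: the optimal rate is $\Theta(1/(m\log m))$ for nontrivial classes of finite Littlestone dimension, and $\Theta(1/m)$ for classes of finite VC dimension and infinite Littlestone dimension. The upper bounds, in Section 3, come from training on a subsample whose size is uniform on a logarithmic scale. The lower bounds are in Section 4. There we show that each independent threshold in a class costs $(2-o(1))/m$, whatever the algorithm.

In Section 6 we compute exact constants. The optimum for halfspaces is one support vector less than the maximum margin bound, and the advantage of finite languages is exactly a logarithmic factor. Section 7 lists some open questions.

## 2 Preliminaries

Let $X$ be a space of instances, and let $Z=X\times\{-1,1\}$. A *classifier* is a function $X\to\{-1,1\}$, and $\mathcal H$ is a nonempty class of classifiers. A set of examples, or a distribution $D$ on $Z$, is *realizable* if its labels are given by some $h\in\mathcal H$. We write $\mathrm{Err}_D(f)=\Pr_{(x,y)\sim D}(f(x)\ne y)$.

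**Note 2.1** To avoid questions of measurability, we take $X$ to be countable in the general theorems. The lower bounds use only finitely supported distributions. The geometric algorithms of Section 6 are semialgebraic, and their analysis applies to all Borel distributions on $\mathbb R^k$.

A *learning algorithm* $\mathcal A$ maps a training sequence $S=(z_1,\dots,z_m)$ and an independent random seed to a classifier $f_S$, which need not lie in $\mathcal H$. We write $S^{i,u}$ for $S$ with $z_i$ replaced by $u$. Unless stated otherwise, probabilities are over $S\sim D^m$, $u\sim D$ and the seed.

**Definition 2.2** The algorithm has *weak hypothesis stability* $(0,\delta)$ under $D$ if $\Pr(f_S\ne f_{S^{i,u}})\le\delta$ for every $i$, where both runs use the same seed. Its *influence* is
$$I_D(\mathcal A)=\sum_{i=1}^m\Pr(f_S\ne f_{S^{i,u}}).$$

For deterministic algorithms and 0-1 cost, this is the $(\beta,\delta)$-stability of [11, Definition 3.5], for any $\beta<1$.

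**Definition 2.3** An algorithm is *$\varepsilon$-accurate* if $\mathbf E(\mathrm{Err}_D(f_S))\le\varepsilon$ for every realizable $D$. The *optimal stability* $\delta^*(m,\varepsilon)$ of $\mathcal H$ is the infimum of those $\delta$ for which some $\varepsilon$-accurate algorithm has weak hypothesis stability $(0,\delta)$ under every realizable $D$.

**Note 2.4** The seed can be used to permute the input at random. This makes the $m$ terms of $I_D(\mathcal A)$ equal, and changes neither their sum nor the expected error. Hence
$$m\,\delta^*(m,\varepsilon)=\inf_{\mathcal A}\sup_D I_D(\mathcal A),$$
where $\mathcal A$ is $\varepsilon$-accurate and $D$ is realizable.

We call $\mathcal H$ *trivial* if any two distinct members disagree everywhere. One example then identifies the target, so $\delta^*=0$.

### 2.1 Littlestone dimension and compression

For $V\subseteq\mathcal H$ and a set $T$ of examples, let $V_T$ be the set of members of $V$ consistent with $T$.

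**Definition 2.5 (Littlestone [12])** Set $\mathrm{Ldim}(\emptyset)=-1$. For nonempty $V$ we have $\mathrm{Ldim}(V)\ge0$. For $r\ge 0$, we have $\mathrm{Ldim}(V)\ge r+1$ exactly when, for some $x$, both $V_{\{(x,1)\}}$ and $V_{\{(x,-1)\}}$ have dimension at least $r$.

**Definition 2.6** The class $\mathcal H$ *contains $k$ independent thresholds* if, for every $N$, there are points $x_{j,a}$ ($1\le j\le k$, $1\le a\le N$) with the following property. For each $\theta\in\{0,\dots,N\}^k$, some $h\in\mathcal H$ satisfies
$$h(x_{j,a})=1\iff a>\theta_j\qquad\text{for all }j,a.$$

Such points are necessarily distinct.

**Theorem 2.7 (Shelah, Hodges; see [1])** *If $\mathrm{Ldim}(\mathcal H)=\infty$, then Definition 2.6 holds with $k=1$.*

A *compression scheme of size $s\ge1$* assigns a classifier $\rho(T,\sigma)$ to each set $T$ of at most $s$ examples and each string $\sigma$ of at most $s$ bits. Every finite realizable set must be consistent with $\rho(T,\sigma)$ for one of its subsets $T$ and some $\sigma$. Moran and Yehudayoff [14] showed that every class of finite VC dimension has such a scheme. We use the following improvement.

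**Theorem 2.8 (Cai et al. [5])** *A class of VC dimension $v\ge1$ has a compression scheme of size $O(v^2\log^2(v+1))$.*

We also need a standard fact about random orders.

**Fact 2.9** *Let $L_0\supseteq L_1\supseteq\cdots$ be fixed sets with $1\le|L_0|\le N$, and order $L_0$ uniformly at random. The expected number of $t$ such that $L_t$ is nonempty and its first element is not in $L_{t+1}$ is at most $1+\ln N$.*

Indeed, this expectation is the sum of $(|L_t|-|L_{t+1}|)/|L_t|$ over nonempty $L_t$, which is at most $1+\frac12+\dots+\frac1N$.

## 3 Boosting stability

### 3.1 Harmonic subsampling

A *rule* $g$ assigns to each finite realizable set $T$, and each seed, a classifier $g(T)$ consistent with $T$. Given independent examples $z_1,z_2,\ldots\sim D$, write $T_t=\{z_1,\dots,z_t\}$ and
$$q_t=\Pr(g(T_t)\ne g(T_{t-1})).$$

**Definition 3.1** A rule has *type $(k,C)$* if, for every realizable $D$, there are $c_t\ge0$ with $q_t\le k/t+c_t$ and $\sum_{t\ge1}c_t\le C$.

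Informally, such a rule has $k$ support vectors, and changes its mind $C$ more times for other reasons. A bad distribution can place those $C$ changes near any given sample size. We therefore choose the sample size at random. Randomizing a threshold is a familiar way to reduce sensitivity [10, 17]. Here it is important to do so on a logarithmic scale.

**Lemma 3.2** *Suppose $\mathcal H$ has a rule of type $(k,C)$, and $K=k+C\ge1$. If $\varepsilon\le1$ and $\varepsilon m\ge6K$, then*
$$m\,\delta^*(m,\varepsilon)\le 2k+\frac{2C}{\ln(\varepsilon m/2K)}.$$

**Proof:** Let $a=\lceil K/\varepsilon\rceil\le 2K/\varepsilon$ and $\Lambda=\sum_{t=a}^m1/t$. Then $\Lambda\ge\ln(\varepsilon m/2K)>1$. The algorithm uses its seed to choose $t\in\{a,\dots,m\}$ with probability $1/(t\Lambda)$, and outputs $g(T_t)$.

Fix $t$. Replacing $z_i$ has no effect if $i>t$. If $i\le t$, compare each of the two outputs with the output of $g$ on the $t-1$ common examples. Each differs from it with probability $q_t$. Hence
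$$I_D(\mathcal A)\le\sum_{t=a}^m\frac{2tq_t}{t\Lambda}\le2k+\frac{2C}\Lambda .$$

If $g(T_t)$ errs on $z_{t+1}$, then $g(T_{t+1})\ne g(T_t)$. So the expected error is at most
$$\sum_{t=a}^m\frac{q_{t+1}}{t\Lambda}\le\frac ka+\frac C{a\Lambda}\le\varepsilon.\qquad\blacksquare$$

### 3.2 Classes of finite Littlestone dimension

We need a rule of type $(0,C)$. An online learner that updates only on mistakes is not enough, since its output depends on the order of the examples.

Instead we attach a short list of classifiers to each version space. The construction adapts the irreducibility method of Ghazi, Golowich, Kumar and Manurangsi [9], as refined by Lyu [13]. In particular, the covering step below is theirs.

Let $d=\mathrm{Ldim}(\mathcal H)<\infty$. For $V\subseteq\mathcal H$ and $0\le j\le d$, let $G_j(V)$ be the set of all classifiers $f$ such that
$$\mathrm{Ldim}(V_T)\ge d-j\quad\text{for every set $T$ of at most $j+1$ examples labeled by $f$.}$$
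Three properties follow from the definition.

1. If $V'\subseteq V$, then $G_j(V')\subseteq G_j(V)$.
2. $V\subseteq G_d(V)$.
3. Every $f\in G_j(\mathcal H_S)$ is consistent with $S$. Otherwise, a single example labeled by $f$ would leave an empty class.

**Lemma 3.3** *If $G_i(V)=\emptyset$ for all $i<j$, then $|G_j(V)|\le(j+1)!$.*

**Proof:** For $i=0,\dots,j$, we construct a family $\mathcal F_i$ of at most $(i+1)!$ sets of examples such that:

- each $T\in\mathcal F_i$ has $|T|\le i$ and $\mathrm{Ldim}(V_T)\le d-i$;
- every classifier is consistent with some $T\in\mathcal F_i$.

Take $\mathcal F_0=\{\emptyset\}$. Given $T\in\mathcal F_i$ and $x\in X$, the two restrictions of $V_T$ at $x$ cannot both have dimension at least $d-i$. So there is a classifier $\sigma_T$ with
$$\mathrm{Ldim}\big(V_{T\cup\{(x,-\sigma_T(x))\}}\big)\le d-i-1\quad\text{for all }x.\tag{1}$$

Suppose $i<j$. Since $\sigma_T\notin G_i(V)$, some set $U$ of at most $i+1$ examples labeled by $\sigma_T$ has $\mathrm{Ldim}(V_U)\le d-i-1$. Replace $T$ by $U$ and the sets $T\cup\{(x,-y)\}$ for $(x,y)\in U$. These are at most $i+2$ sets, each of size at most $i+1$. By (1), each leaves dimension at most $d-i-1$. A classifier consistent with $T$ is consistent with at least one of them. Doing this for every $T$ gives $\mathcal F_{i+1}$.

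Now let $f\in G_j(V)$, and choose $T\in\mathcal F_j$ consistent with $f$. For every $x$, the set $T\cup\{(x,f(x))\}$ leaves dimension at least $d-j$. By (1), $f=\sigma_T$. Hence $|G_j(V)|\le|\mathcal F_j|$. ∎

**Theorem 3.4** *Let $\mathrm{Ldim}(\mathcal H)=d$, where $1\le d<\infty$, and let*
$$C_d=\sum_{j=0}^d\big(1+\ln((j+1)!)\big)=O(d^2\log(d+1)).$$
*If $\varepsilon\le1$ and $\varepsilon m\ge6C_d$, then*
$$\delta^*(m,\varepsilon)\le\frac{2C_d}{m\ln(\varepsilon m/2C_d)}.$$

**Proof:** For a finite realizable $T$, let $j(T)$ be the least $j$ with $G_j(\mathcal H_T)\ne\emptyset$. It exists by property 2. By Lemma 3.3, only countably many classifiers occur in the lists $G_{j(T)}(\mathcal H_T)$. The seed orders them by independent uniform priorities, and $g(T)$ is the first member of $G_{j(T)}(\mathcal H_T)$. This is a rule, by property 3.

Fix the sequence of examples. By property 1, $j(T_t)$ is nondecreasing. From the first time that it equals $j$, the sets $G_j(\mathcal H_{T_t})$ are nested and have size at most $(j+1)!$. While $j(T_t)=j$, the output can change only if $g(T_t)\notin G_j(\mathcal H_{T_{t+1}})$. Applying Fact 2.9 for each $j$, we find that the expected number of changes is at most $C_d$. So $g$ has type $(0,C_d)$, and Lemma 3.2 applies. ∎

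### 3.3 Classes of finite VC dimension

The same device turns any compression scheme, stable or not, into a stable learner. As in [7], one part of the sample supplies candidate classifiers, and we then select among them.

**Theorem 3.5** *Suppose $\mathcal H$ has a compression scheme of size $s$, and fix $0<\gamma<1$. For all sufficiently large $m$,*
$$\delta^*(m,m^{-1+\gamma})\le\frac{12s}{\gamma m}.$$

**Proof:** Let $n=\lfloor m/2\rfloor$. Let $S_1$ consist of the first $n$ examples and $S_2$ of the next $n$. A *candidate* is a pair $c=(J,\sigma)$, where $J$ is a set of at most $s$ positions in $S_1$ and $\sigma$ has at most $s$ bits. The number $N$ of candidates satisfies $\ln N\le(s+o(1))\ln m$.

Write $h_c=\rho(\{z_i:i\in J\},\sigma)$ and $e_c=\mathrm{Err}_D(h_c)$. Let $\tau_c$ be the length of the longest prefix of $S_2$ on which $h_c$ is correct, and let $\tau=\max_c\tau_c$. Put
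$$a=\lceil m^{1-\gamma/2}\rceil,\qquad b=\Big\lfloor \frac n{2s}\Big\rfloor,\qquad\Lambda=\sum_{t=a}^b\frac1t=\Big(\frac\gamma2+o(1)\Big)\ln m .$$

The seed chooses $t\in\{a,\dots,b\}$ with probability $1/(t\Lambda)$, and independently orders the candidates at random. The *score* of $c$ is $\min(\tau_c,t)$. The *winner* $w$ is the first candidate with the maximum score $\ell=\min(\tau,t)$. We output $h_w$.

*Two estimates.* For $1\le j\le n$, compress the set formed by $S_1$ and the first $j$ examples of $S_2$. For each retained example, choose uniformly one position at which it occurs. By exchangeability, each position is chosen with probability at most $s/(n+j)$. If no chosen position is in $S_2$, then $\tau\ge j$. Therefore
$$\Pr(\tau<j)\le\frac{sj}n,\qquad\text{and so}\qquad\Pr(\tau<t)\le\frac{sb}{n\Lambda}\le\frac1\Lambda.\tag{2}$$

Next, let $W=\max_c\tau_ce_c$. Given $S_1$, we have $\Pr(\tau_ce_c>y)\le e^{-y}$ for each $c$. Hence
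$$\Pr(W>y)\le Ne^{-y},\qquad\mathbf E\big((W-\ln N)_+\big)\le1.\tag{3}$$

*Accuracy.* Since $\ell e_w\le W$, we get from (2) and (3) that
$$\begin{aligned}
\mathbf E(e_w)&\le\frac1m+\ln(Nm)\,\mathbf E\Big(\frac1{\max(1,\ell)}\Big)\\
&\le\frac1m+\ln(Nm)\Big(\frac1a+\sum_{j=1}^{a-1}\frac{\Pr(\tau\le j)}{j(j+1)}\Big)\\
&\le\frac1m+\ln(Nm)\Big(\frac1a+\frac{s(1+\ln a)}n\Big).
\end{aligned}$$
This is at most $m^{-1+\gamma}$ for large $m$.

*Stability.* Say that a replacement *hurts* a candidate if it changes the candidate's classifier or lowers its score. Let $w'$ be the winner on $S'=S^{i,u}$. Suppose that passing from $S$ to $S'$ does not hurt $w$, and passing back does not hurt $w'$. Then
$$\mathrm{score}_S(w)\le\mathrm{score}_{S'}(w)\le\mathrm{score}_{S'}(w')\le\mathrm{score}_S(w')\le\mathrm{score}_S(w).$$
Both candidates thus have maximum score on both samples. So $w=w'$, and the outputs agree. By symmetry, the output changes with at most twice the probability that $w$ is hurt.

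At most $s$ positions of $S_1$ can hurt $w$. A position of $S_2$ hurts $w$ only if it is among the first $\ell$ and $h_w$ errs on $u$. Thus
$$I_D(\mathcal A)\le2s+2\,\mathbf E(\ell e_w).$$

By (2) and (3), the event $\tau<t$ contributes at most $1+(\ln N)/\Lambda$ to $\mathbf E(\ell e_w)$.

On the event $\tau\ge t$, the winner is the first element of $L_t=\{c:\tau_c\ge t\}$. Its error is the probability, over the next example of $S_2$, that it is not in $L_{t+1}$. The factor $\ell=t$ cancels the factor $1/t$ in the law of $t$. By Fact 2.9, this event contributes at most $(1+\ln N)/\Lambda$.

We conclude that $I_D(\mathcal A)\le2s+2+8s/\gamma+o(1)$, uniformly in $D$. This is below $12s/\gamma$ for large $m$. ∎

## 4 Limits on stability

### 4.1 Rare examples

An accurate learner must fit an example whose probability is well above $\varepsilon$, and it rarely sees one whose probability is well below $1/m$. Its behavior must change somewhere between these two scales. The next lemma, a form of the Margulis–Russo formula, measures the cost.

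Let $\zeta_1,\dots,\zeta_d$ be distinct examples, and let $D_0$ be a distribution that gives them no mass. Define
$$D_p=\Big(1-\sum_jp_j\Big)D_0+\sum_jp_j\mathbf 1_{\zeta_j},$$
where $\mathbf 1_\zeta$ is the point mass at $\zeta$. Let $\varphi_j(p)$ be the probability that $f_S$ is correct on $\zeta_j$ when $S\sim D_p^m$. We write $p^{j,a}$ for $p$ with its $j$th coordinate replaced by $a$.

**Lemma 4.1** *Let $0<a<b<1/d$, and let the $\ln p_j$ be independent and uniform on $[\ln a,\ln b]$. Then*
$$\mathbf E_p\big(I_{D_p}(\mathcal A)\big)\ge\frac{2(1-db)}{\ln(b/a)}\sum_{j=1}^d\mathbf E_p\big(\varphi_j(p^{j,b})-\varphi_j(p^{j,a})\big).$$

**Proof:** Let $u_0\sim D_0$. Differentiating the product measure one factor at a time gives
$$\frac{\partial\varphi_j}{\partial p_j}\le\sum_{i=1}^m\Pr\big(f_{S^{i,\zeta_j}}\ne f_{S^{i,u_0}}\big).$$
Consider the event that one of $z_i,u$ equals $\zeta_j$ and the other comes from $D_0$. It has probability at least $2p_j(1-db)$, and these events are disjoint for different $j$. Hence
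$$I_{D_p}(\mathcal A)\ge2(1-db)\sum_jp_j\frac{\partial\varphi_j}{\partial p_j}.$$
Now integrate, using the density $1/(p_j\ln(b/a))$ of $p_j$. ∎

**Theorem 4.2** *Let $\mathcal H$ be nontrivial, and let $1/m\le\varepsilon\le1/16$. Then*
$$\delta^*(m,\varepsilon)\ge\frac1{4m\ln(64\varepsilon m)}.$$
*Moreover, every deterministic $\varepsilon$-accurate algorithm has influence at least $1/2$ under some realizable distribution.*

**Proof:** Choose $h,h'\in\mathcal H$ that agree at a point $x_0$ and disagree at a point $x_1$. Let $D_0$ be the point mass at $(x_0,h(x_0))$. Choose a label $y$ with $\Pr(f_S(x_1)=y)\le1/2$ under $D_0$, and put $\zeta_1=(x_1,y)$. Every $D_p$ is realizable.

Take $a=1/(8m)$ and $b=8\varepsilon\le 1/2$. Then $\varphi_1(a)\le1/2+ma=5/8$, while accuracy gives $\varphi_1(b)\ge1-\varepsilon/b=7/8$. Lemma 4.1 gives the first claim.

For a deterministic algorithm, $\varphi_1(0)=0$, so $\varphi_1(p)=1/2$ for some $p$. Two independent samples from $D_p^m$ then give different outputs with probability at least $1/2$. Passing from one to the other one example at a time shows that $I_{D_p}(\mathcal A)\ge1/2$. ∎

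**Remark 4.3** Corollary 5.4 of [11] asserts an exponential rate, with a distribution-free exponent, for the weaker notion of CV stability. That statement cannot hold for nontrivial classes. In its setting the failure probability equals the expected error, which is $\Omega(1/m)$ under $D_a$ above.

### 4.2 Independent thresholds

We now show that an accurate algorithm must have something like a support vector on each of $k$ independent thresholds. The proof has three parts.

1. On a suitable subset of the domain, the local average of $f_S$ is nearly constant between consecutive training points.
2. Accuracy forces this average to jump at a training point near each threshold.
3. Such a jump is destroyed when its training point is removed, and is created when that point is inserted. These two events account for the factor 2.

The use of Ramsey's theorem to make a learner homogeneous is due to Alon, Livni, Malliaris and Moran [1]. We apply it to pairs of test points, so that the jumps can be read from a single output.

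**Theorem 4.4** *If $\mathcal H$ contains $k$ independent thresholds, then, for all $m$ and all $\varepsilon>0$,*
$$\delta^*(m,\varepsilon)\ge\frac{2k}m\big(1-6\sqrt{k\varepsilon}\big).$$

**Proof:** Let $\mathcal A$ be $\varepsilon$-accurate, and extend it arbitrarily to nonrealizable inputs. We show that, for every rational $\eta\in(0,1)$,
$$\sup_DI_D(\mathcal A)\ge k(2-\eta)\Big(1-\frac{16k\varepsilon}\eta\Big).\tag{4}$$
This suffices. We may assume that $\sqrt{32k\varepsilon}<1$, and as $\eta$ tends to this value, the right side tends to $2k(1-\eta/2)^2\ge2k(1-6\sqrt{k\varepsilon})$.

Let $R$ be a large integer with $\eta R$ an integer, and let $L=R^3$. Throughout, $o(1)$ refers to $R\to\infty$, with $m$, $k$ and $\eta$ fixed.

*Part 1.* Take points $x_{j,a}$ as in Definition 2.6, with $N$ very large. A *pattern* assigns the ranks $1,\dots,m+2$ bijectively to $m$ training positions and two test positions. It also assigns an index $j\le k$ to each position, and a label to each training position. A pattern turns any $(m+2)$-subset of $\{1,\dots,N\}$ into a training sequence $S$ and two test points $x,x'$.

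Color each such subset by the list, over all patterns, of the integers
$$\big\lfloor L\cdot\mathbf E(f_S(x)f_S(x'))\big\rfloor,$$
where the expectation is over the seed. The number of colors is bounded independently of $N$. By Ramsey's theorem, for $N$ large there is a set of size $2kRL$ whose $(m+2)$-subsets all have the same color.

Split this set into consecutive segments $M_1<\dots<M_k$ of size $2RL$. We call the ordered set $\{x_{j,a}:a\in M_j\}$ the $j$th *line*. Let $D$ be uniform on the $k$ lines, with the first half of each line labeled $-1$ and the second half labeled $1$. This distribution is realizable. Divide each line into $2R$ consecutive *blocks* of $L$ points, and write $\bar f(B)$ for the average of $f$ on a block $B$.

Fix a sample $S$ of distinct points from the lines. A *gap* of $S$ is an interval of a line that contains no point of $S$. All pairs $x<x'$ in one gap form the same pattern with $S$. Hence, for some $c\in[-1,1]$, we have $|\mathbf E(f_S(x)f_S(x'))-c|\le1/L$ for all distinct $x,x'$ in the gap. For $x=x'$, this difference is at most 2.

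Let $B,B'$ be distinct blocks in that gap. When we expand the square below, the terms involving $c$ cancel, and we obtain
$$\mathbf E\Big(\big(\bar f_S(B)-\bar f_S(B')\big)^2\Big)\le\frac1{L^2}\Big(2\cdot2L+\frac{4L^2}L\Big)=\frac8L.\tag{5}$$

Put $\kappa=1/(2m+2)$. Call the run on $S$ *regular* if:

- no two training points lie in equal or adjacent blocks; and
- $|\bar f_S(B)-\bar f_S(B')|\le\kappa$ whenever $B$ and $B'$ lie in one gap.

The first condition fails with probability $o(1)$. Given the first, (5) and a union bound show that the second fails with probability at most $k(2R)^2\cdot8/(L\kappa^2)=o(1)$.

*Part 2.* Say that a classifier *jumps* at a block if its averages on the two neighboring blocks differ by more than $\kappa$. This notion does not refer to a sample. The *window* consists of the central $2\eta R$ blocks of every line, and has mass $\eta$. Let $E_i$ be the event that $z_i$ lies in the window and $f_S$ jumps at the block of $z_i$.

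Suppose the run is regular and $\mathrm{Err}_D(f_S)\le\eta/(16k)$. Fix a line. Each half of its window has mass $\eta/(2k)$, so $f_S$ errs on at most $1/8$ of it. Hence at least $\eta R/2>m$ blocks in each half have error fraction at most $1/4$. We can therefore choose blocks $B^-$ and $B^+$ in the two halves, containing no training points, with
$$\bar f_S(B^-)\le-\tfrac12,\qquad\bar f_S(B^+)\ge\tfrac12 .$$

The stretch from $B^-$ to $B^+$ consists of at most $m$ isolated occupied blocks and at most $m+1$ intervals of unoccupied blocks. The average changes by at most $\kappa$ along each interval. If $f_S$ jumped at none of these occupied blocks, the total change would be at most $(2m+1)\kappa<1$, a contradiction.

So some $E_i$ holds on each of the $k$ lines. By Markov's inequality for the error,
$$\sum_i\Pr(E_i)\ge k\Big(1-\frac{16k\varepsilon}\eta\Big)-o(1).\tag{6}$$

*Part 3.* Let $S'=S^{i,u}$, and let $E_i'$ be the event $E_i$ for the run on $S'$. With probability $1-o(1)$, both runs are regular, and no two of the $m+1$ points lie in equal or adjacent blocks.

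Suppose this happens and $E_i$ holds. The block of $z_i$ and its two neighbors lie in one gap of $S'$, so $f_{S'}$ does not jump there. Hence $f_S\ne f_{S'}$. By symmetry, $E_i'$ has the same consequence.

The event $E_i'$ requires $u$ to lie in the window, and $u$ is independent of $E_i$. So $\Pr(E_i\cap E_i')\le\eta\Pr(E_i)$, and
$$\Pr(f_S\ne f_{S'})\ge\Pr(E_i\cup E_i')-o(1)\ge(2-\eta)\Pr(E_i)-o(1).$$
Summing over $i$, using (6), and letting $R\to\infty$ proves (4). ∎

**Remark 4.5** The proofs in this section do not use the way in which the two runs are coupled. The lower bounds therefore also hold for the expected total variation distance between the two output distributions.

## 5 Optimal stability and learnability

We can now classify the optimal rates.

**Theorem 5.1** *Let $\mathcal H$ be nontrivial, and fix $0<\gamma<1$. Let $\varepsilon=\varepsilon(m)$ tend to $0$, with $\varepsilon\ge m^{-1+\gamma}$.*

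1. *If $\mathrm{Ldim}(\mathcal H)<\infty$, then $\delta^*(m,\varepsilon)=\Theta\big(1/(m\log m)\big)$.*
2. *If $\mathrm{Ldim}(\mathcal H)=\infty$ and $\mathrm{VCdim}(\mathcal H)=v<\infty$, then $\delta^*(m,\varepsilon)=\Theta(1/m)$. More precisely, for large $m$,*
$$2-o(1)\le m\,\delta^*(m,\varepsilon)\le O\big(v^2\log^2(v+1)/\gamma\big).$$
3. *If $\mathrm{VCdim}(\mathcal H)=\infty$, then for large $m$ no algorithm is $\varepsilon$-accurate.*

**Proof:** Since $\ln(\varepsilon m)=\Theta(\log m)$, the first claim follows from Theorems 3.4 and 4.2. In the second, the lower bound follows from Theorems 2.7 and 4.4. The upper bound follows from Theorems 2.8 and 3.5, because $\delta^*$ is nonincreasing in $\varepsilon$. The third claim is classical: random labels on $2m$ shattered points force expected error at least $1/4$. ∎

Kutin and Niyogi ask whether stability can be boosted [11, Section 7]. For distribution-free weak hypothesis stability, there is a sharp threshold for boosting the rate.

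**Corollary 5.2** *For any class $\mathcal H$, the following are equivalent. All bounds are uniform over realizable distributions and are required for large $m$.*

1. *For some $\lambda<2$, $\mathcal H$ can be learned with expected error $o(1)$ and weak hypothesis stability $(0,\lambda/m)$.*
2. *$\mathcal H$ can be learned with expected error $m^{-1/2}$ and weak hypothesis stability $(0,O(1/(m\log m)))$.*
3. *$\mathrm{Ldim}(\mathcal H)<\infty$.*

**Proof:** The first statement implies the third by Theorems 2.7 and 4.4. The third implies the second by Theorem 3.4, since a class of dimension 0 is trivial. The second clearly implies the first. ∎

Example 6.5 shows that the first statement cannot allow $\lambda=2$.

## 6 Examples with exact constants

In this section we assume only that $\varepsilon\to0$ and $\varepsilon m\to\infty$. The parameters $k,d\ge1$ are fixed.

**Example 6.1** *Halfspaces*: Let $\mathcal H$ consist of the classifiers $\mathrm{sign}(\mathbf w\cdot\mathbf x+b)$ on $\mathbb R^k$, with $\mathrm{sign}(0)=1$. For generic data, the maximum margin hyperplane has at most $k+1$ support vectors, so [11, Theorem 6.7] gives $\delta\le2(k+1)/(m+1)$. One support vector can be saved, and no more.

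**Theorem 6.2** *For halfspaces in $\mathbb R^k$,*
$$\delta^*(m,\varepsilon)=\frac{2k+o(1)}m.$$

**Proof:** Take affinely independent points $\mathbf p_1,\dots,\mathbf p_k\in\mathbb R^{k-1}$, and let $x_{j,a}=(\mathbf p_j,a)$. Given $\theta$, choose an affine function $\psi$ with $\psi(\mathbf p_j)=\theta_j+\frac12$. The halfspace $(\mathbf p,a)\mapsto\mathrm{sign}(a-\psi(\mathbf p))$ has the labels required by Definition 2.6. Theorem 4.4 gives the lower bound.

For the upper bound, we construct a rule of type $(k,2k+1)$ and apply Lemma 3.2. To handle strict inequalities, we work over the ordered field $\mathbb R(\xi)$, where $\xi$ is a positive infinitesimal. A positive example imposes the constraint $\mathbf w\cdot\mathbf x+b\ge0$, and a negative example imposes $\mathbf w\cdot\mathbf x+b\le-\xi$.

Fix an order on the $2k+2$ facets of the cube $[-1,1]^{k+1}$. After scaling, the target is a feasible point of some facet. The rule takes the first facet containing a feasible point, and finds the lexicographically least feasible $(\mathbf w,b)$ in it. It outputs $\mathrm{sign}(\mathbf w\cdot\mathbf x+b)$. Linear programming and Helly's theorem for finite families are valid over any ordered field.

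As examples are added, the chosen facet changes at most $2k+1$ times. Let $c_t$ be the probability that it changes at step $t$.

Within the facet chosen for $T_t$, the points lexicographically smaller than the optimum form a convex set that misses the feasible region. The facet has dimension $k$. By Helly's theorem, at most $k$ of the constraints already exclude that set. So at most $k$ of the $t$ positions change the optimum in this facet when deleted. As in Seidel's backwards analysis [16], position $t$ is one of them with probability at most $k/t$. Hence $q_t\le k/t+c_t$. ∎

**Example 6.3** *Finite languages*: Let $X=\Sigma^*$, and let $\mathcal H_d$ consist of the languages with at most $d$ strings. This is the class of [11, Example 6.4], with a size bound added so that distribution-free learning is possible. The algorithm given there returns the set of positive examples. With harmonic subsampling, it is asymptotically optimal.

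**Theorem 6.4** *For $\mathcal H_d$,*
$$\delta^*(m,\varepsilon)=\frac{2d+o(1)}{m\ln(\varepsilon m)}.$$

**Proof:** Returning the positive examples is a rule of type $(0,d)$, so Lemma 3.2 gives the upper bound.

For the lower bound, let $K=\min(\varepsilon^{-1/2},\ln(\varepsilon m))$, $a=1/(Km)$ and $b=K\varepsilon$. Then $K\to\infty$, $b\to0$, and $\ln(b/a)=(1+o(1))\ln(\varepsilon m)$.

Fix a finite set $X_0$ of at least $d+Km$ strings, and choose distinct $x_1,\dots,x_d\in X_0$ uniformly at random. Let $\zeta_j=(x_j,1)$, and let $D_0$ be uniform on the remaining strings of $X_0$, labeled $-1$. Accuracy gives $\varphi_j(p^{j,b})\ge1-1/K$.

Now suppose $p_j=a$. Let $D'$ keep the mass $p_l$ on $\zeta_l$ for each $l\ne j$, and spread the rest uniformly, with label $-1$, over $X_0\setminus\{x_l:l\ne j\}$. This distribution is realizable, and its total variation distance from $D_p$ is at most $2/(Km)$.

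Given the other $x_l$, the distribution $D'$ does not depend on $x_j$, and $x_j$ is uniform on its negative part. So, under $D'$, we have $\Pr(f_S(x_j)=1)\le\varepsilon/(1-db)$. Averaging over the strings,
$$\mathbf E\big(\varphi_j(p^{j,a})\big)\le\frac2K+\frac\varepsilon{1-db}=o(1).$$
Lemma 4.1, averaged over the strings, completes the proof. ∎

**Example 6.5** *Thresholds*: For the classifiers $\mathrm{sign}(x-\theta)$ on $\mathbb R$, place the threshold at the least positive example, or output $-1$ everywhere if there is none. This rule has type $(1,0)$. Hence $2-o(1)\le m\,\delta^*\le2$.

**Example 6.6** *Boxes*: For axis-parallel boxes in $\mathbb R^k$, the smallest box containing the positive examples gives a rule of type $(2k,0)$. The $2k$ half-axes carry independent thresholds. Hence $\delta^*=(4k+o(1))/m$.

**Example 6.7** *Large VC dimension*: On the disjoint union of $\mathbb R$ and $\Sigma^*$, pair a threshold with a member of $\mathcal H_d$. Running the two rules side by side gives type $(1,d)$. So $\delta^*=(2+o(1))/m$, although the VC dimension is $d+1$.

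## 7 Open questions

The first group of questions concerns the constant in the rate $1/m$. In each of our examples, $m\,\delta^*$ tends to twice the largest number of independent thresholds. Is this true for every class of finite VC dimension, at least when $\varepsilon\to0$ slowly? Is the limit always an even integer? Theorem 5.1 excludes values strictly between 0 and 2.

The second concerns the constant in the rate $1/(m\ln(\varepsilon m))$. Its worst value over classes of Littlestone dimension $d$ lies between $2d$ and $O(d^2\log(d+1))$. Is it linear in $d$?

The third concerns restricted algorithms. Our learners may output classifiers outside $\mathcal H$, and the general ones are not efficient. Which rates are possible for proper learners, or in polynomial time? Deterministic learners lose the logarithmic factor, by Theorem 4.2. Can they still save a support vector for halfspaces?
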